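# A SHORT PROOF OF CONVERGENCE OF THE WEAK CHEBYSHEV GREEDY ALGORITHM AFTER RENORMING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Dilworth, Kutzarova and Temlyakov proved that every real separable reflexive Banach space has a $(1+\varepsilon)$-equivalent norm in which the Weak Chebyshev Greedy Algorithm, with a constant weakness parameter, converges for all dictionaries. We give a short proof, which includes the construction of the norm and needs only separability of the dual space. We also remove the Kadec-Klee hypothesis from their convergence theorem for reflexive spaces with a Fréchet differentiable norm.

## CONTENTS

1. Introduction
2. Convergence of the WCGA after renorming
3. Convergence of the WCGA for Fréchet differentiable norms

References

## 1. INTRODUCTION

This note concerns greedy $m$-term approximation in Banach spaces which need not be uniformly smooth. Our aim is to simplify the proof of the main convergence theorem of [3].

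Throughout, $X$ is a real Banach space. A *dictionary* is a set $\mathcal D=-\mathcal D$ of unit vectors whose linear span is dense in $X$. A *norming functional* for $x\ne0$ is a functional $F$ of norm one with $F(x)=\|x\|$. Fix a weakness parameter $0<t\le1$. The following algorithm was introduced by Temlyakov [5].

**Weak Chebyshev Greedy Algorithm (WCGA).** Given $f\in X$, put $f_0:=f$. For $m=1,2,\dots$, stop if $f_{m-1}=0$, and otherwise do the following.

1). Take a norming functional $F_{m-1}$ for $f_{m-1}$, and select $\varphi_m\in\mathcal D$ with

$$F_{m-1}(\varphi_m)\ge t\sup_{g\in\mathcal D}F_{m-1}(g).\tag{1}$$

2). Let $G_m$ be a point of $\Phi_m:=\operatorname{Span}\{\varphi_1,\dots,\varphi_m\}$ nearest to $f$.

3). Put $f_m:=f-G_m$.

When $t=1$ it is assumed, as usual, that the selection (1) can be made. The WCGA *converges* if every realization of it either stops or satisfies $\|f_m\|\to0$.

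Convergence holds in all uniformly smooth spaces [5], whereas Dereventsov [1] has shown that it can fail in a smooth space isomorphic to $\ell_1$. Dilworth, Kutzarova and Temlyakov [3, Theorem 2.8] proved that in a separable reflexive space it can be secured by an arbitrarily small change of the norm. In Section 2 we prove their theorem in the following form, which also covers nonreflexive spaces such as $c_0$.

**Theorem 2.4.** *Suppose that $X^*$ is separable, as is the case when $X$ is separable and reflexive. For each $\varepsilon>0$ there is a norm $|\cdot|$ on $X$ satisfying*

$$\|x\|\le|x|\le(1+\varepsilon)\|x\|\qquad(x\in X)$$

*such that the WCGA converges in $(X,|\cdot|)$ for all $0<t\le1$, all dictionaries $\mathcal D$, and all $f\in X$.*

The only earlier proof of the reflexive case that we know is the original one, which follows the approximants $G_n$. Assuming divergence, it bounds $F_n(\varphi_{n+1})$ from below, extracts a weakly convergent subsequence of $(G_n)$, makes this convergence strong by the Kadec-Klee property, and passes to the functionals by Šmulyan's lemma. It then quotes the existence of an equivalent norm which is simultaneously Fréchet differentiable and Kadec-Klee.

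We keep one estimate from that argument, namely (3) below, which occurs in the proof of [3, Lemma 2.2]. The simplification is that no limit of the approximants is needed. If the algorithm diverges, the Hahn-Banach theorem supplies a functional $F$ separating $f$ from the span of the selected elements, and evaluation at $f_n$ gives $\|F_n+F\|\to2$. A single property of the dual norm, local uniform rotundity, then yields a contradiction. Compactness, differentiability and the Kadec-Klee property are not used. The existence of such a dual norm is classical, but we include a short construction, so that the whole proof rests on the Hahn-Banach theorem.

In Section 3 we treat the companion result [3, Theorem 2.7], in which the norm is given. We show that reflexivity and Fréchet differentiability suffice for convergence, without the Kadec-Klee property assumed there.

We write $S(X)$ and $Ba(X)$ for the unit sphere and the closed unit ball of $X$, and $[x_n]$ for the closed linear span of a sequence $(x_n)$. A norm on $X$ and its dual norm on $X^*$ are denoted by the same symbol.

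## 2. CONVERGENCE OF THE WCGA AFTER RENORMING

Consider a realization of the WCGA which does not stop, and put $Y:=[\varphi_n]$. The spaces $\Phi_n$ increase and their union is dense in $Y$, so

$$\|f_n\|=\operatorname{dist}(f,\Phi_n)\downarrow\alpha:=\operatorname{dist}(f,Y).$$

Convergence means that $\alpha=0$. If $\alpha>0$, the Hahn-Banach theorem provides $F\in X^*$ with

$$\|F\|=1,\qquad F|_Y=0,\qquad F(f)=\alpha.\tag{2}$$

**Lemma 2.1.** *If $\alpha>0$ and $F$ satisfies* (2), *then $\|F_n-F\|\not\to0$.*

*Proof.* By (1) and (2), every $g\in\mathcal D$ satisfies

$$tF_n(g)\le F_n(\varphi_{n+1})=(F_n-F)(\varphi_{n+1})\le\|F_n-F\|.\tag{3}$$

If $\|F_n-F\|\to0$, it follows that $F\le0$ on $\mathcal D$. Since $\mathcal D$ is symmetric and has dense span, $F=0$, contrary to (2). $\square$

The norm of $X^*$ is called *locally uniformly rotund* (LUR) if, for any $F,F_n\in S(X^*)$, the condition $\|F_n+F\|\to2$ implies $\|F_n-F\|\to0$.

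**Proposition 2.2.** *If the norm of $X^*$ is LUR, then the WCGA converges in $X$ for all $0<t\le1$, all dictionaries $\mathcal D$, and all $f\in X$.*

*Proof.* Suppose that $\alpha>0$, and take $F$ as in (2). Since $G_n\in Y$, we have $F(f_n)=\alpha$. Hence

$$2\ge\|F_n+F\|\ge\frac{F_n(f_n)+F(f_n)}{\|f_n\|}=1+\frac{\alpha}{\|f_n\|}\longrightarrow2.$$

Thus $\|F_n-F\|\to0$, which contradicts Lemma 2.1. $\square$

It remains to produce the norm. The next lemma goes back to the work of Kadec, Klee and Asplund (see [2, Theorem II.2.6]). Its proof uses the standard convexity argument with squares [2, Fact II.2.3]. We apply this to distances from the points of a countable dense set, a device related to the norms of Odell and Schlumprecht [4].

**Lemma 2.3.** *If $X^*$ is separable and $\varepsilon>0$, then $X$ has a norm $|\cdot|$, with $\|x\|\le|x|\le(1+\varepsilon)\|x\|$ for all $x\in X$, whose dual norm is LUR.*

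*Proof.* Let $(H_k)_{k\in\mathbb Z}$ be dense in $X^*$, with $H_{-k}=-H_k$, so that $H_0=0$. By putting nearly all the weight at $k=0$, choose $c_k=c_{-k}>0$ with $\sum c_k=1$ and $\sum c_k\|H_k\|^2\le\varepsilon^2$. Define

$$Q(F):=\Big(\sum_{k\in\mathbb Z}c_k\|F-H_k\|^2\Big)^{1/2},\qquad B:=\{F\in X^*:Q(F)\le1+\varepsilon\}.$$

The function $Q$ is even, and by Minkowski's inequality it is convex and $1$-Lipschitz. It is weak-star lower semicontinuous, because each of the nonnegative summands is. Moreover,

$$\|F\|\le Q(F)\le\|F\|+\varepsilon.$$

Here the first inequality follows from $2\|F\|\le\|F-H_k\|+\|F-H_{-k}\|$ and Minkowski's inequality, and the second from $Q(0)\le\varepsilon$. Thus $B$ is symmetric, convex and weak-star closed, and $Ba(X^*)\subseteq B\subseteq(1+\varepsilon)Ba(X^*)$. Consequently

$$|x|:=\sup_{F\in B}F(x)$$

is a norm with the required bounds. By the Hahn-Banach (bipolar) theorem, its dual unit ball is $B$. By continuity, $Q=1+\varepsilon$ on the boundary $\{F:|F|=1\}$ of $B$.

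Now let $F,F_n$ be any functionals with $|F|=|F_n|=1$ whose midpoints $M_n:=(F_n+F)/2$ satisfy $|M_n|\to1$. Then $M_n-M_n/|M_n|\to0$, and so $Q(M_n)\to1+\varepsilon$, since $Q$ is Lipschitz. Apply the identity $(a-b)^2=2a^2+2b^2-(a+b)^2$ to $a=\|F_n-H_k\|$ and $b=\|F-H_k\|$. As $a+b\ge2\|M_n-H_k\|$, we obtain

$$\sum_kc_k\big(\|F_n-H_k\|-\|F-H_k\|\big)^2\le2Q(F_n)^2+2Q(F)^2-4Q(M_n)^2\longrightarrow0.$$

For each $k$, therefore, $\|F_n-H_k\|\to\|F-H_k\|$, whence

$$\limsup_{n\to\infty}\|F_n-F\|\le2\|F-H_k\|.$$

Since $(H_k)$ is dense, $F_n\to F$ in norm. $\square$

**Theorem 2.4.** *Suppose that $X^*$ is separable, as is the case when $X$ is separable and reflexive. For each $\varepsilon>0$ there is a norm $|\cdot|$ on $X$ satisfying*

$$\|x\|\le|x|\le(1+\varepsilon)\|x\|\qquad(x\in X)$$

*such that the WCGA converges in $(X,|\cdot|)$ for all $0<t\le1$, all dictionaries $\mathcal D$, and all $f\in X$.*

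*Proof.* Apply Proposition 2.2 to the norm of Lemma 2.3. If $X$ is separable and reflexive, then $X^*$ is separable because its dual $X^{**}=X$ is. $\square$

## 3. CONVERGENCE OF THE WCGA FOR FRÉCHET DIFFERENTIABLE NORMS

This section is not needed for Theorem 2.4. It shows that Lemma 2.1 also gives [3, Theorem 2.7] with one hypothesis fewer.

The norm of $X$ is *Fréchet differentiable* if every $x\ne0$ has a unique norming functional $F_x$ and

$$\|x+h\|=\|x\|+F_x(h)+o(\|h\|)\qquad(h\to0).\tag{4}$$

The last step of the following proof is the usual argument for Šmulyan's lemma [2, Theorem I.1.4], written out for completeness.

**Theorem 3.1.** *If $X$ is reflexive and its norm is Fréchet differentiable, then the WCGA converges in $X$ for all $0<t\le1$, all dictionaries $\mathcal D$, and all $f\in X$.*

*Proof.* Suppose that $\alpha>0$, and take $F$ as in (2). By reflexivity, $Y$ contains a point $y$ nearest to $f$. Put $x:=f-y$. Then $F(x)=\alpha=\|x\|$, so $F=F_x$.

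For $n\ge1$, the Hahn-Banach theorem gives a functional of norm one which vanishes on $\Phi_n$ and takes the value $\operatorname{dist}(f,\Phi_n)=\|f_n\|$ at $f$. It norms $f_n$, so by uniqueness it equals $F_n$. Hence $|F_n(y)|\le\operatorname{dist}(y,\Phi_n)\to0$, and

$$F_n(x)=\|f_n\|-F_n(y)\longrightarrow\alpha.$$

Given $\delta>0$, use (4) to choose $u>0$ such that, for all $h\in S(X)$ and all $n$,

$$F_n(x)+uF_n(h)\le\|x+uh\|\le\alpha+uF(h)+\delta u.$$

Rearranging and taking the supremum over $h$, we get

$$\|F_n-F\|\le\delta+\frac{\alpha-F_n(x)}{u}\longrightarrow\delta.$$

As $\delta$ was arbitrary, $\|F_n-F\|\to0$, which contradicts Lemma 2.1. $\square$
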